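# Reinforcement Learning with Value Function Generalization Does Not Need a Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning in stochastic Markov decision processes when the only prior knowledge is a hypothesis class $\mathcal Q$ that contains the optimal value function. We compare an agent, which must explore an unknown system, with a planner, which is given the transition probabilities and may sample any state-action pair. Suppose that $\mathcal Q$ is *homogeneous*, as linear, sparse linear and bias-free ReLU network classes are. We prove that if some planner attains worst-case loss $\epsilon$ with $N$ samples, then an agent attains loss $20\epsilon$ with $O((N+H/\epsilon^2)\log|\mathcal Q|)$ episodes, for every horizon $H$ and every number of actions. The factor $\log|\mathcal Q|$ is necessary up to lower-order terms, and homogeneity cannot be dropped. We also establish polynomial versions of the result for a single trajectory of a discounted system, and for agnostic learning with an arbitrary class. All guarantees are statistical rather than computational.

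## 1. Introduction

An agent in a large system has to generalize from the states it has seen to those it has not. It also has to explore, since it can learn about a state only by reaching it. Wen and Van Roy [1] showed how to do both in deterministic systems. If the optimal value function $Q^*$ belongs to a known class $\mathcal Q$, their algorithm is suboptimal in a number of episodes bounded by the eluder dimension [2] of $\mathcal Q$. They left three directions open: discounted systems, general agnostic learning and, most importantly, stochastic Markov decision processes (MDPs).

Du et al. [3] later treated agnostic learning in deterministic systems with a gap between optimal and suboptimal actions. For MDPs, polynomial bounds are known under conditions that tie the dynamics to the class, such as low Bellman rank [4, 5, 6]. The assumption $Q^*\in\mathcal Q$ alone is not enough. Linear classes can require exponentially many samples, even from a simulator [7, 8].

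These lower bounds show that generalization can be expensive. They leave open how much *more* an agent pays because it must explore. The natural benchmark is a learner with a simulator, and the evidence so far suggests that the difference is large. With a linear $Q^*$ and a constant gap, polynomially many simulator queries suffice [9], while exponentially many episodes are necessary [10]. Agnostic policy learning exhibits a superpolynomial separation [11]. Resets also yield guarantees under coverability that published online methods do not match [12]. Where a simulator has proved dispensable, the argument has been specific to the setting, as in the passage from [13] to [14] for MDPs in which every policy has a linear value function.

We prove that, when $Q^*\in\mathcal Q$ is the only assumption, exploration costs little for a broad family of classes. Call a class homogeneous if all of its predictions at a state can be scaled down by changing the features of that state. For every homogeneous class,
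$$N_{\rm on}(20\epsilon)\;\le\;10^4\,\big(N_{\rm sim}(\epsilon)+H/\epsilon^2\big)\log|\mathcal Q| .$$
Here $N_{\rm on}$ counts the episodes needed by an agent that does not know the dynamics. The quantity $N_{\rm sim}$ counts the queries needed by a planner that has a simulator *and* knows all transition probabilities. Thus every planning guarantee for such a class gives an online guarantee, and every online lower bound gives a lower bound for planning. To our knowledge, this is the first comparison of the two models that holds for a general family of value function classes.

Our other results are as follows.

- The factor $\log|\mathcal Q|$ is sharp up to powers of $\log\log|\mathcal Q|$.
- For agnostic learning, where the class need only contain a solution of the Bellman inequality, a polynomial comparison holds for *every* class.
- For discounted MDPs and homogeneous classes, one uninterrupted trajectory is polynomially as good as a simulator.
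- For each fixed horizon, any class of eluder dimension $d$ can be learned online from $\tilde O(\mathrm{poly}(d)\log|\mathcal Q|/\epsilon^2)$ episodes, whatever the dynamics and the number of actions.

Our algorithm follows the exploration-by-optimization principle [15, 16], with an optimistic term as in [17]. Its analysis is related to the decision-estimation coefficient [18, 19]. The closest upper bounds are those of Liu, Wei and Zimmert [20, 21] and Chen and Rakhlin [22], who group models together and pay only for the number of groups. Those bounds are expressed through abstract coefficients and do not refer to simulators.

The new step turns *any* obstruction to online learning into an obstruction to planning. Its inspiration is a remark in [8] that the hard example of [10] uses early termination where the example of [7] uses shrinking values. We show that one device can always be exchanged for the other, using a Doob transform [23] whose potential is the information that remains to be collected.

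## 2. Episodic Reinforcement Learning with a Hypothesis Class

An MDP has a finite action set $\mathcal A$, an initial distribution, and a finite but arbitrarily large state space divided into periods $t=0,\dots,H-1$. Action $a$ at state $x$ produces a random reward in $[-2,2]$ and, if $t<H-1$, a random state of the next period. A *policy* selects actions from the states and actions seen so far in the episode. Its *loss* is the optimal expected total reward minus its own.

Each state $x$ of period $t$ carries a feature $\phi(x)$ in a known set $\mathcal Z_t$. A *hypothesis class* $\mathcal Q$ is a finite set of at least two functions $Q:\bigcup_t\mathcal Z_t\times\mathcal A\to[0,1]$. We write $V_Q(z)=\max_aQ(z,a)$. Following [1], we call the class *coherent* for an MDP if some $Q\in\mathcal Q$ satisfies $Q(\phi(x),a)=Q^*(x,a)$ for all $(x,a)$.

The ranges are a normalization. MDPs with rewards in $[0,1]$ fit after division by $H$. Conversely, the map $r\mapsto(r+2)/4$ puts our rewards in $[0,1]$ and changes $Q^*$ by a known affine map.

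We consider two kinds of learner. Both know $\mathcal A$, $H$, the sets $\mathcal Z_t$ and $\mathcal Q$, and both end by returning a policy.

- An **agent** runs episodes and observes features and rewards.
- A **planner** is also given the state space, the features, the initial distribution and the transition probabilities. It may adaptively query any pair $(x,a)$ and receive a fresh reward and next state.

Let $N_{\rm on}(\epsilon)$ be the least number of episodes with which an agent attains expected loss at most $\epsilon$ in every MDP for which $\mathcal Q$ is coherent. Define $N_{\rm sim}(\epsilon)$ likewise for planners and queries. A planner can imitate an agent, so $N_{\rm sim}(\epsilon)\le HN_{\rm on}(\epsilon)$.

**Definition 1.** The class $\mathcal Q$ is *homogeneous* if, for each $z\in\mathcal Z_t$ and $c\in[0,1]$, there is a feature in $\mathcal Z_t$, written $cz$, such that $Q(cz,a)=c\,Q(z,a)$ for all $Q$ and $a$.

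Here are some homogeneous classes.

- **Linear combinations of features.** Here $z=(z_a)_{a\in\mathcal A}$ and $Q(z,a)=\langle\theta,z_a\rangle$, and the feature set is closed under scaling down. The weights may be dense, sparse or otherwise constrained.
- **Linear $Q^*$ and $V^*$** [6]. The requirement that $V_Q(z)$ also be linear in the weights is preserved by scaling.
- **Networks and polynomials.** Bias-free ReLU networks and homogeneous polynomials of positive degree, applied to $z_a$, qualify on such feature sets.
- **Any class with a gate.** Given an arbitrary $\mathcal Q$, append a coordinate $c\in[0,1]$ to the feature and predict $c\,Q(z,a)$. The resulting *gated class* has the same cardinality.

## 3. How a Simulator Can Help

We first show that a simulator can be very valuable when the class is not homogeneous. The example is a variant of the construction in [10].

**Example 1.** Take $m=\lfloor e^{k/100}\rfloor$ vectors $v_i\in\{\pm k^{-1/2}\}^k$ with $|\langle v_i,v_l\rangle|\le1/5$ for $i\ne l$. They exist by Hoeffding's inequality. Put $D(i,l)=1-\langle v_i,v_l\rangle$. Let $D'$ equal $D$, except that $D'(l,l)=6/5$ and $D'(l,0)=0$. The actions are $1,\dots,m$. The features are $z_0,\dots,z_m$ and a null feature at which all hypotheses vanish. The hypotheses are
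$$Q_i(z_j,l)=1-\tfrac14D(i,l)-\tfrac12D'(l,j),\qquad i=1,\dots,m .$$
The maximum over $l$ is attained at $l=i$.

Consider the MDP that starts at $z_0$, and in which action $l$ leads with equal probability to $z_l$ or to an absorbing null state. Its optimal value function is $Q_i$ if action $l$ at $z_j$ pays $Q_i(z_j,l)$ in the last period, and pays $\frac12-\frac12D'(l,j)+\frac3{10}\mathbf 1\{l=i\}$ earlier. An agent learns only that its guesses are wrong until it plays $i$ or survives to the last period. A wrong first action loses at least $1/5$. Hence $N_{\rm on}(1/10)=\Omega(\min\{m,2^H\})$.

A planner can solve every MDP for which this class is coherent. All predictions are multiples of $1/(20k)$, and the vectors $(Q_i(z,l))_i$ span a space of dimension at most $k+1$. Working backward in time, the planner selects at most $k+1$ spanning pairs in each period. It estimates their values and rounds them to the exact ones. This takes $O(Hk^3\log(Hk/\epsilon))$ queries.

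Now suppose that scaled features are available. Let action $l$ lead to $z_l$ with certainty, and multiply the features and mean rewards of period $t$ by $2^{-t}$. Every policy keeps its value. The informative rewards of the last period are now of order $2^{-H}$, so noise hides them from the planner too. Our main proof performs this exchange of probability for scale in an arbitrary environment.

## 4. Minimax Bellman Betting

Our algorithm, *minimax Bellman betting* (MBB), maintains a probability distribution $w$ on $\mathcal Q$. It proceeds in rounds of $n$ steps and uses a discount factor $\gamma$. Until Section 5.4, a round is an episode, $n=H$, $\gamma=1$, and $z_H$ is a terminal symbol with $V_Q(z_H)=0$.

MBB first makes its observations finite. It replaces each reward by a random element of $\{-2,2\}$ with the same mean. It replaces each feature by a representative from a finite subset of $\mathcal Z_t$, chosen so that no prediction changes by more than $\delta$. Such a subset exists for every $\delta>0$, and its size enters none of our bounds.

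A *history* is a sequence $h_t=(z_0,a_0,r_0,\dots,z_t)$. A *path* $p_t$ is a history with its rewards deleted. An *environment* $\mathcal E$ specifies the law of $z_0$ and, for each $(h_t,a_t)$, the law of $(r_t,z_{t+1})$. Every MDP induces an environment. Within an environment, a policy acts on paths. We denote its expected total reward by $R(\pi)$, and put $R^*=\max_\pi R(\pi)$.

A *move* consists of three things:

- an exploration rule $\sigma$, mapping histories to actions;
- stakes $b(Q,h,a)\in[-1,1]$;
- a recommended policy $\pi$, mapping paths to actions.

After a round played with $\sigma$, hypothesis $Q$ receives the score
$$s(Q)=\eta\,\ell(Q)+\sum_{t=0}^{n-1}b(Q,h_t,a_t)X_t(Q),\qquad X_t(Q)=r_t+\gamma V_Q(z_{t+1})-Q(z_t,a_t),$$
where $\ell(Q)=V_Q(z_0)$ and $\eta>0$. The first term favors hypotheses that promise a high reward. The second is the outcome of bets on temporal differences, which are fair for the true hypothesis. The *cost* of a move in an environment is
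$$\Phi=\mathbb E^\sigma\log\sum_Qw(Q)e^{s(Q)}-\eta R(\pi).$$

**Algorithm 1 (MBB).** Start with $w$ uniform. In each of $J$ rounds:

1. Find a distribution over moves that minimizes the largest expected cost over all environments.
2. Draw a move from it and play the round with its exploration rule.
3. Multiply each $w(Q)$ by $e^{s(Q)}$ and normalize.

Return the recommended policy of a uniformly random round.

Step 1 is a finite-dimensional minimax problem, but its size is exponential in $H$. We make no claim of computational efficiency.

## 5. Sample Efficiency of Minimax Bellman Betting

### 5.1. Decoys

We begin with the only kind of environment that can obstruct MBB. Fix $w$ and $\mathcal E$. The Bellman error of $Q$ is
$$e_Q(h,a)=-\mathbb E[X_t(Q)\mid h_t=h,\ a_t=a]\in[-3,3].$$
Define
$$Y=\max_\sigma\sum_Qw(Q)\,\mathbb E^\sigma\min\Big\{1,\sum_te_Q(h_t,a_t)^2\Big\},\qquad g_Q=\mathbb EV_Q(z_0)-R^*,\qquad g=\sum_Qw(Q)g_Q .$$
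The number $Y$ measures how much evidence against the hypotheses one round can produce. The number $g$ measures how much they promise beyond what the environment can deliver.

**Definition 2.** The pair $(w,\mathcal E)$ is an *$(\alpha,\beta)$-decoy* if $g\ge\alpha+\beta Y$.

**Lemma 1.** *Suppose that no $(\alpha,\beta)$-decoy exists, and let $\eta=1/(60\beta)$. In every MDP for which $\mathcal Q$ is coherent, the expected loss of MBB after $J$ episodes is at most*
$$\alpha+\frac\eta4+\frac{\log|\mathcal Q|}{\eta J}+\zeta,\qquad\text{where }\zeta=2\delta(1+n/\eta).$$

The next two lemmas let us build hard planning problems from a decoy. Under any policy, the conditional law of the history given the path is the same. Averaging over this law turns $\mathcal E$ into an MDP whose states are the reachable paths. Denote its transition probabilities by $P(p'|p,a)$, its mean rewards by $r(p,a)$, and the averaged Bellman errors by $e_Q(p,a)$.

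**Lemma 2.** *There is a function $y\ge0$ on paths, vanishing at time $n$, such that for all $(p,a)$,*
$$\text{(a) }\sum_{p'}P(p'|p,a)y(p')\le y(p),\qquad\text{(b) }\sum_Qw(Q)e_Q(p,a)^2\le9y(p),\qquad\text{(c) }\mathbb Ey(p_0)=Y .$$

**Lemma 3.** *Let $\mathcal M_0$ and $(\mathcal M_Q)_Q$ be MDPs that differ only in their mean rewards, $m_0$ and $m_Q$, which lie in $[-1,1]$. Let rewards take the values $\pm2$, independently of the next state. Suppose that $\sum_Qw(Q)(m_Q-m_0)^2\le v$ at every state-action pair. Then the laws $\mathbb P_0$ and $\mathbb P_Q$ of the output of an $N$-query planner satisfy*
$$\sum_Qw(Q)\,\mathrm{TV}(\mathbb P_0,\mathbb P_Q)\le\sqrt{Nv/6}.$$

Appendix A proves these three lemmas.

### 5.2. Learning with a Coherent Hypothesis Class

Our main result is the following.

**Theorem 1.** *For every homogeneous class $\mathcal Q$ and every $0<\epsilon\le1/20$,*
$$N_{\rm on}(20\epsilon)\le10^4\,\big(N_{\rm sim}(\epsilon)+H/\epsilon^2\big)\log|\mathcal Q| .$$
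*The bound is attained by MBB.*

MBB does not run a planner. It needs only an upper bound on $N_{\rm sim}(\epsilon)$ to set $\eta$. For an infinite class, $|\mathcal Q|$ may be replaced by the size of a subset that covers the class in the supremum norm, at a scale of order $1/(H(N_{\rm sim}(\epsilon)+H/\epsilon^2))$.

The size of the class cannot be removed from the bound.

**Theorem 2.** *For each $k\ge4$ there is a homogeneous class with $H=1$ such that*
$$2^k\le\log_2|\mathcal Q|\le k^22^k,\qquad N_{\rm sim}(1/50)=O(k^2\log k),\qquad N_{\rm on}(20/50)>2^k/16 .$$

Theorem 1 allows one to prove online guarantees by analyzing a planner, which is often much easier. As an illustration, we obtain a stochastic counterpart of the guarantee in [1].

Recall the definition from [2]. A point $(z,a)$ is *$\xi$-independent* of a set of points if two hypotheses differ by more than $\xi$ at $(z,a)$, while their differences on the set have Euclidean norm at most $\xi$. The *eluder dimension at scale $\xi_0$* is the greatest length of a sequence in which, for some common $\xi\ge\xi_0$, each point is $\xi$-independent of its predecessors.

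**Corollary 1.** *Let $0<\epsilon\le1/20$ and $d\ge1$. Let $\mathcal Q$ be any class, homogeneous or not, whose eluder dimension at scale $(\epsilon/4)(64d)^{-H/2}$ is at most the integer $d$. Then*
$$N_{\rm on}(20\epsilon)\le\frac{(64d)^{H+1}\log|\mathcal Q|}{\epsilon^2}\cdot\mathrm{poly}\big(H,\log(d/\epsilon)\big).$$

For classes that are not homogeneous, the next result limits the advantage of a simulator. Example 1 shows that its dependence on $H$ must be exponential.

**Proposition 1.** *For every class $\mathcal Q$ and $0<\epsilon\le1$, we have $N_{\rm on}(4\epsilon)\le10K^{H+3}\log|\mathcal Q|$, where $K=20H^2\sqrt{N_{\rm sim}(\epsilon)+1}/\epsilon$.*

Corollary 1 and Proposition 1 are proved in Appendix C.

#### 5.2.1. Sketch of Proof for Theorem 1

By Lemma 1, it suffices to show that a decoy would defeat every planner.

**Lemma 4.** *Let $\mathcal Q$ be homogeneous, $0<\alpha\le1$ and $\beta\ge6N\alpha+1024H/\alpha$. If an $(\alpha,\beta)$-decoy exists, then every $N$-query planner has expected loss at least $\alpha/16$ in some MDP for which $\mathcal Q$ is coherent.*

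A decoy may contain very informative states, provided that they are rarely reached, and a planner could query those directly. To prevent this, we take $\psi=1+y/\bar Y$ for a suitable constant $\bar Y$. We divide the features and mean rewards at $p$ by $\psi(p)$, and multiply the probability of a transition from $p$ to $p'$ by $\psi(p')/\psi(p)$.

The two changes cancel in the Bellman equation. By Lemma 2(a), the new probabilities sum to at most one. By Lemma 2(b), *every* query becomes uninformative. By Lemma 2(c), the losses of policies shrink only by a constant factor. Appendix B gives the details and deduces Theorem 1.

#### 5.2.2. Constructive Proof for Theorem 2

Let $m=2^k$, and take $m$ features. There is a *guess* action for each string in $\{0,1\}^k$, and a *share* action for each entry of a $k\times k$ matrix.

A hypothesis specifies a secret in $\{0,1\}^k$ and, for each feature, a binary $k\times k$ matrix whose rows sum to the secret modulo 2. Guessing the secret has value 1, and other guesses have value 0. A share action has half the value of its matrix entry. Let $\mathcal Q$ be the gated version of this class. Then $\log_2|\mathcal Q|=k+mk(k-1)$.

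If all states have gate at most $1/50$, every policy has loss at most $1/50$. Otherwise the planner picks a state with a larger gate and queries each of its share actions $O(\log k)$ times. It recovers the secret with probability at least $49/50$.

For the agent, draw the hypothesis uniformly. Let the initial state be uniform over the $m$ features, with gate 1, and let rewards be deterministic. In $J=m/16$ episodes, some feature occurs at least $k$ times with probability at most $m\binom Jkm^{-k}\le8^{-k}$. Unless this happens, the distinct shares observed are independent fair bits, independent of the secret.

We may therefore couple the interaction with one in which all guesses pay zero and nothing depends on the secret. The two agree until the secret is guessed or a feature occurs $k$ times. So the returned policy plays the secret with probability at most $(J+1)/m+8^{-k}<1/5$. Every other action loses at least $1/2$, and the expected loss exceeds $2/5$. ∎

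### 5.3. Agnostic Learning with an Arbitrary Hypothesis Class

We now drop coherence. Call $Q\in\mathcal Q$ a *certificate* for an MDP if
$$Q(\phi(x),a)\le\mathbb E\big[r+V_Q(\phi(x'))\mid x,a\big]\qquad\text{for all }(x,a),$$
where $r$ and $x'$ are the reward and next state, and the last term is zero in the final period. A certificate guarantees that reward $\mathbb EV_Q(\phi(x_0))$ is attainable.

The action-value function of any Markov policy satisfies this inequality. So does $Q-2\rho(H-t)$ whenever $Q$ is within $\rho$ of $Q^*$ in the supremum norm, which is the measure of misspecification used in [1].

The *agnostic loss* of a policy is the largest value guaranteed by a certificate in $\mathcal Q$, minus the expected reward of the policy. Define $N^{\rm ag}_{\rm on}$ and $N^{\rm ag}_{\rm sim}$ using this loss and all MDPs that admit a certificate. Homogeneity is no longer needed.

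**Theorem 3.** *For every class $\mathcal Q$ and $0<\epsilon\le1$,*
$$N^{\rm ag}_{\rm on}(4\epsilon)\le10^5\,(H/\epsilon)^4\,\big(N^{\rm ag}_{\rm sim}(\epsilon)+1\big)\log|\mathcal Q| .$$
*The bound is attained by MBB with stakes restricted to $[0,1]$.*

The proof is in Appendix D. It hides an informative state-action pair by paying a reward there that satisfies the inequality for all hypotheses at once.

### 5.4. Learning from a Single Trajectory

Finally, consider infinite-horizon MDPs with discount factor $\gamma<1$ and a single feature set $\mathcal Z$. Define coherence, homogeneity and the planner's complexity $N^\gamma_{\rm sim}(\epsilon)$ as before, using discounted values.

The agent now follows one trajectory and is never reset. Let $\Delta_t=V^*(x_t)-Q^*(x_t,a_t)$, and define
$$\mathrm{Regret}(T)=\frac1{1-\gamma}\sum_{t<T}\mathbb E\Delta_t .$$
We have $\mathbb E[V^*(x_t)-\sum_{s\ge0}\gamma^sr_{t+s}]=\sum_{s\ge0}\gamma^s\mathbb E\Delta_{t+s}$. So $\mathrm{Regret}(T)$ is the sum of the agent's shortfalls at times $t<T$, up to an additive $(1-\gamma)^{-2}$.

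**Theorem 4.** *Let $\mathcal Q$ be homogeneous, $0<\epsilon\le1/20$ and $N=N^\gamma_{\rm sim}(\epsilon)+1$. There is an agent with the following property. In every discounted MDP for which $\mathcal Q$ is coherent, and from every initial state, $\mathrm{Regret}(T)\le85\epsilon T$ whenever*
$$T\ge\frac{C\,N^{3/2}\log|\mathcal Q|}{\epsilon^6(1-\gamma)^6}.$$
*Here $C$ is an absolute constant.*

The agent applies MBB to consecutive blocks of the trajectory. Appendix E contains the proof.

## 6. Conclusion

For homogeneous classes that contain $Q^*$, one episode of an unknown system is worth one simulator query of a system with known transitions, up to a factor $O(\log|\mathcal Q|)$, an additive term $H/\epsilon^2$ and a constant factor in the loss. Polynomial comparisons hold for agnostic learning and for a single discounted trajectory. In these settings, when $\log|\mathcal Q|$ is polynomial, superpolynomial sample complexity is always a failure of generalization that a simulator would not repair.

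Our comparisons are between worst cases over all MDPs with features in a given set. They need not hold for an individual MDP, or under further assumptions such as a constant gap or noiseless rewards. The main open problem is computational: when does a polynomial-time planner yield a polynomial-time agent? It would also be useful to know whether the exponent $3/2$ in Theorem 4 can be reduced to one.

## Appendix A. Proofs for Lemmas 1–3

### A.1. Proof for Lemma 1

**A good move for a known environment.** Fix $w$ and $\mathcal E$, and use the stakes $b=e_Q/25$. Put $S_Q=\sum_tbX_t(Q)$ and $U_Q=\sum_te_Q(h_t,a_t)^2$. Given $(h_t,a_t)$, the variable $X_t(Q)$ has mean $-e_Q$ and lies in an interval of length 5. Hoeffding's lemma gives
$$\mathbb E[e^{4bX_t(Q)}\mid h_t,a_t]\le\exp(-4be_Q+50b^2)=\exp(-2e_Q^2/25).$$
Hence $M=\exp(4S_Q+2U_Q/25)$ has expectation at most 1 under any $\sigma$. Also $e^{2S_Q}\le\frac12(M+e^{-2U_Q/25})$, and $e^{-2U/25}\le1-\min\{1,U\}/15$ for $U\ge0$. Therefore
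$$\mathbb E^\sigma e^{2S_Q}\le1-\tfrac1{30}\mathbb E^\sigma\min\{1,U_Q\}.$$
By the Cauchy–Schwarz inequality,
$$\log\sum_Qw(Q)e^{s(Q)}\le\tfrac12\log\sum_Qw(Q)e^{2\eta\ell(Q)}+\tfrac12\log\sum_Qw(Q)e^{2S_Q}.$$
Apply Hoeffding's lemma to the first term, using only that $\ell(Q)\in[0,1]$. Apply $\log x\le x-1$ to the second. This gives
$$\mathbb E^\sigma\log\sum_Qw(Q)e^{s(Q)}\le\sum_Qw(Q)\,\mathbb E^\sigma\Big[\eta\ell(Q)-\tfrac1{60}\min\{1,U_Q\}\Big]+\frac{\eta^2}4.\tag{1}$$
Choose $\sigma$ to attain $Y$ and $\pi$ to attain $R^*$. The cost is then at most $\eta(g-\beta Y)+\eta^2/4$. Since there is no decoy, this is at most $\eta\alpha+\eta^2/4$.

**One distribution for all environments.** Represent an environment by the probabilities that it assigns to the observations in each complete history, given the actions in that history. These arrays form a polytope. The cost of a move is a linear function of the array, with coefficients that are continuous in the stakes. These linear functions thus have a compact convex hull. By the minimax theorem, some finitely supported distribution over moves has expected cost at most $\eta\alpha+\eta^2/4$ in every environment.

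**Summing over rounds.** Let $Q^\circ$ be the true hypothesis. Its final weight is at most 1, so
$$\sum_js_j(Q^\circ)\le\log|\mathcal Q|+\sum_j\log\sum_Qw_j(Q)e^{s_j(Q)}.\tag{2}$$
With exact features, $X_t(Q^\circ)$ has conditional mean zero. Rounding changes it, and $\ell(Q^\circ)$, by at most $2\delta$. Hence $\mathbb Es_j(Q^\circ)\ge\eta(\mathbb EV^*(x_0)-\zeta)$. Subtract $\eta\sum_jR(\pi_j)$ from both sides of (2), take expectations, and divide by $\eta J$. ∎

### A.2. Proof for Lemma 2

For a history $h$ at time $t$, put
$$\tilde y(h)=\max_\sigma\sum_Qw(Q)\,\mathbb E^\sigma\Big[\min\Big\{1,\sum_{s\ge t}e_Q(h_s,a_s)^2\Big\}\ \Big|\ h_t=h\Big].$$
Then $\mathbb E\tilde y(h_0)=Y$. Consider the rule that plays $a$ at $h$ and then follows a maximizing rule for the next history.

- Dropping the term $s=t$ shows that $\tilde y(h)\ge\mathbb E[\tilde y(h_{t+1})\mid h,a]$.
- Keeping only that term, and using $|e_Q|\le3$, shows that $9\tilde y(h)\ge\sum_Qw(Q)e_Q(h,a)^2$.

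Let $y(p)=\mathbb E[\tilde y(h_t)\mid p_t=p]$. The tower property gives (a) and (c), and Jensen's inequality gives (b). ∎

### A.3. Proof for Lemma 3

A reward equals 2 with probability $\frac12+\frac m4\in[\frac14,\frac34]$, where $m$ is its mean. Bounding relative entropy by the $\chi^2$-divergence, a query contributes at most $(m_Q-m_0)^2/3$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_Q)$. In the chain rule, queries are distributed as under $\mathcal M_0$, which does not depend on $Q$. Hence $\sum_Qw(Q)\mathrm{KL}(\mathbb P_0\|\mathbb P_Q)\le Nv/3$. The inequalities of Pinsker and Jensen finish the proof. ∎

### A.4. Notation for the Remaining Proofs

We evaluate $Q$ and $V_Q$ at a path by using its last feature. Define
$$\rho_Q(p,a)=Q(p,a)-\gamma\sum_{p'}P(p'|p,a)V_Q(p')\in[-1,1].$$
Then $\rho_Q=r+e_Q$. Let $\bar r$ be $r$ clipped to $[-1,1]$, so that $|\rho_Q-\bar r|\le|e_Q|$. All MDPs constructed below have rewards of the form required by Lemma 3.

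## Appendix B. Detailed Proof for Theorem 1

### B.1. Proof for Lemma 4

Let $(w,\mathcal E)$ be a decoy. Then $g\ge\alpha$ and $Y\le g/\beta$.

**Step 1: keep the hypotheses that promise most.** There is a $u\ge g/2$ with $w\{Q:g_Q\ge u\}\ge g^2/(4u^2)$. Otherwise
$$g\le\int_0^\infty w\{g_Q\ge u\}\,du<\frac g2+\int_{g/2}^\infty\frac{g^2}{4u^2}\,du=g .$$
Let $w'$ be $w$ conditioned on $\{g_Q\ge u\}$. The value of $Y$ for $(w',\mathcal E)$ is at most
$$\bar Y=\frac{4u^2}{\beta g}.$$
All $g_Q$ lie in an interval of length 1. Hence $u\le g+1$, and $u/g\le2/\alpha$.

For a policy $\pi$, put $B_Q(\pi)=\mathbb E^\pi\sum_t|e_Q(h_t,a_t)|$. Considering the cases $U_Q\le1$ and $U_Q>1$ shows that
$$\sum_t|e_Q(h_t,a_t)|\le\sqrt{H\min\{1,U_Q\}}+3H\min\{1,U_Q\}.$$
Since $\alpha\beta\ge1024H$, every policy satisfies
$$\sum_Qw'(Q)B_Q(\pi)\le\sqrt{H\bar Y}+3H\bar Y\le2u\sqrt{\frac H{\alpha\beta}}+\frac{24Hu}{\alpha\beta}\le\frac u8.\tag{3}$$

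**Step 2: exchange probability for scale.** Take $y$ from Lemma 2 applied to $(w',\mathcal E)$. Set
$$\psi(p)=1+\frac{y(p)}{\bar Y},\qquad\lambda=\frac\alpha{2u}\le1,\qquad c(p)=\frac\lambda{\psi(p)} .$$
We define MDPs whose states are the paths of periods $0,\dots,H-1$, together with one null state in each period.

- A path $p$ ending in $z$ has the feature $c(p)z$.
- A path $p_0$ is initial with probability $\mathbb P(p_0)\psi(p_0)/2$.
- The transition probabilities are $P'(p'|p,a)=P(p'|p,a)\psi(p')/\psi(p)$.
- By Lemma 2(a) and (c), these probabilities sum to at most 1. The remaining mass goes to the null state.
- A null state has a feature $0z$, has mean reward zero, and leads to the next null state.

The mean reward at $(p,a)$ is $c(p)\rho_Q(p,a)$ in $\mathcal M_Q$, and $c(p)\bar r(p,a)$ in $\mathcal M_0$.

Since $P'(p'|p,a)c(p')=c(p)P(p'|p,a)$, we have
$$c(p)\rho_Q(p,a)+\sum_{p'}P'(p'|p,a)\,c(p')V_Q(p')=c(p)Q(p,a).$$
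Thus $c(p)Q(p,a)$ is the optimal value function of $\mathcal M_Q$, and $\mathcal Q$ is coherent for $\mathcal M_Q$.

A policy for these MDPs is also a policy for $\mathcal E$. It visits $p$ with $\psi(p)/2$ times the probability that it does in $\mathcal E$. Its expected reward in $\mathcal M_Q$ is therefore $\frac\lambda2\mathbb E^\pi\sum_t\rho_Q(p_t,a_t)$. For $Q$ in the support of $w'$, its loss is
$$\frac\lambda2\Big(\mathbb EV_Q(z_0)-R(\pi)-\mathbb E^\pi\sum_te_Q(h_t,a_t)\Big)\ge\frac\lambda2\big(u-B_Q(\pi)\big).\tag{4}$$

**Step 3: no query is informative.** Lemma 2(b) and the inequality $x/(1+x)^2\le1/4$ give, at every $(p,a)$,
$$\sum_Qw'(Q)\,c(p)^2(\rho_Q-\bar r)^2\le\frac{9\lambda^2y(p)}{\psi(p)^2}\le\frac94\lambda^2\bar Y\le\frac{9\alpha}{4\beta}.$$
By Lemma 3, the average total variation distance is at most $\sqrt{3N\alpha/(8\beta)}\le1/4$.

Draw $Q$ from $w'$. In $\mathcal M_0$, the planner's output $\hat\pi$ is independent of $Q$. By (3), the event $B_Q(\hat\pi)>u/2$ then has probability at most $1/4$. When the planner is run in $\mathcal M_Q$, this event therefore has probability at most $1/2$. Outside it, (4) gives loss at least $\lambda u/4=\alpha/8$. Losses are nonnegative, so the expected loss is at least $\alpha/16$ for some $Q$. ∎

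### B.2. Proof for Theorem 1 Based on Lemma 4

Put $N=N_{\rm sim}(\epsilon)$, $\alpha=17\epsilon$ and $\beta=6N\alpha+1024H/\alpha$. Since $\alpha/16>\epsilon$, Lemma 4 shows that no $(\alpha,\beta)$-decoy exists. Choose $\delta$ so that $\zeta\le\epsilon/2$, and take
$$J=\lceil60\beta\log|\mathcal Q|/\epsilon\rceil\le10^4(N+H/\epsilon^2)\log|\mathcal Q| .$$
Lemma 1 bounds the expected loss by $17\epsilon+\eta/4+\epsilon+\epsilon/2\le19\epsilon$.

For an infinite class, run MBB on a subset that is a $\delta$-cover. The subset is homogeneous, and its value of $N_{\rm sim}$ is no larger. In the last step of Lemma 1, use the element nearest to the true hypothesis. This at most doubles $\zeta$, so the loss remains below $20\epsilon$. ∎

## Appendix C. Proofs for Corollary 1 and Proposition 1

### C.1. Proof for Corollary 1

An agent for the gated class is also an agent for $\mathcal Q$. By Theorem 1, it suffices to give a planner for the gated class.

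Put $\xi_t=(\epsilon/4)(64d)^{-t/2}$. Work backward, assuming that $V^*$ is known to within $\xi_{t+1}$ at all states of period $t+1$. Start period $t$ with all hypotheses. While two surviving hypotheses differ by more than $\xi_t$ at some pair of this period, do the following.

1. Estimate the mean reward of that pair to within $\xi_{t+1}$.
2. Add the expected estimate of the next value, using the known transition probabilities.
3. Discard the hypotheses whose prediction is more than $2\xi_{t+1}$ from the result.

If all estimates are accurate, the true hypothesis survives. Survivors differ by at most $4\xi_{t+1}$ at examined pairs.

Consider the examined pairs with gate in $(2^{-k-1},2^{-k}]$. When one is selected, two survivors have ungated predictions that differ there by more than $2^k\xi_t$. At each earlier pair of this group, their ungated predictions differ by at most $2^{k+3}\xi_{t+1}=2^k\xi_t/\sqrt d$. The first $d+1$ pairs of a group would thus each be $2^k\xi_t$-independent of their predecessors. So each group has at most $d$ pairs. Only groups with $k\le\log_2(1/\xi_t)$ occur.

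When the loop ends, any survivor is within $\xi_t$ of $Q^*$ throughout period $t$. Acting greedily on these estimates loses at most $2\sum_t\xi_t\le4\epsilon/7$.

At most $m=Hd(1+\log_2(1/\xi_H))$ pairs are examined, and the planner stops if this number would be exceeded. With $O(\xi_H^{-2}\log(mH/\epsilon))$ queries per pair, some estimate is inaccurate with probability at most $\epsilon/(4H)$. The loss never exceeds $H$, so its expectation is at most $\epsilon$. ∎

### C.2. Proof for Proposition 1

Put $N=N_{\rm sim}(\epsilon)+1$, $\alpha=2\epsilon$ and $\beta=3HK^{H+2}$. Suppose that a decoy exists. Since $g\le3H$, we have $Y\le K^{-H-2}$.

Keep a path of period $t$ if $y(p)\le K^{t-H-1}$. By Lemma 2 and Markov's inequality, the initial path is discarded with probability at most $1/K$. The same holds for the successor of any kept path under any action. Condition the initial distribution and each transition on kept paths, and call the new transition probabilities $P'$.

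Let $\mathcal M_Q$ have unchanged features and mean rewards $Q-P'V_Q$, so that its optimal value function is $Q$. Let $\mathcal M_0$ have mean rewards $\bar r$. The two differ by at most $|e_Q|+1/K$. Kept paths have $y\le K^{-2}$, so Lemma 3 applies with $v=20/K^2$.

The loss of $\pi$ in $\mathcal M_Q$ is the expectation of $\sum_t(V_Q(p_t)-Q(p_t,a_t))$, which lies in $[0,H]$. Before conditioning, the $w$-average of this expectation is
$$\sum_Qw(Q)\Big(\mathbb EV_Q(z_0)-R(\pi)-\mathbb E^\pi\sum_te_Q(p_t,a_t)\Big)\ge g-3H\sqrt Y,$$
because Lemma 2 gives $\mathbb E^\pi y(p_t)\le Y$. Conditioning changes the law of the trajectory by at most $H/K$ in total variation. Every $N$-query planner therefore has average loss at least
$$2\epsilon-\frac{3H}K-\frac{H^2}K-\frac{2H\sqrt N}K>\epsilon .$$
This is a contradiction. Lemma 1, with $J=\lceil60\beta\log|\mathcal Q|/\epsilon\rceil$ and $\zeta\le\epsilon/2$, completes the proof. ∎

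## Appendix D. Detailed Proof for Theorem 3

Replace $e_Q$ by its positive part $e_Q^+$ in the definition of $Y$.

Lemma 1 then holds for the agnostic loss, with stakes in $[0,1]$. Indeed, the stakes $e_Q^+/25$ give (1) with $U_Q=\sum_t(e_Q^+)^2$. For a certificate $Q^\circ$, the unrounded terms $bX_t(Q^\circ)$ have nonnegative conditional mean, which is all that the last step requires. Lemma 2 holds with $e_Q^+$ in (b), since $x\mapsto(x^+)^2$ is convex.

Put $N=N^{\rm ag}_{\rm sim}(\epsilon)+1$, $\alpha=2\epsilon$, $\beta=1000H^4N/\epsilon^3$ and $\tau=\epsilon^2/(4H^2N)$. Suppose that a decoy exists. Then $Y\le3H/\beta$.

Call $(p,a)$ *informative* if $\sum_Qw(Q)e_Q^+(p,a)^2>\tau$. Use the MDP on paths with unchanged features and transitions, and assign mean rewards as follows.

- At informative pairs, the mean reward is 1 in $\mathcal M_0$ and in every $\mathcal M_Q$.
- At other pairs, it is $\bar r$ in $\mathcal M_0$ and $\max\{\bar r,\rho_Q\}$ in $\mathcal M_Q$.

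The mean reward in $\mathcal M_Q$ is always at least $\rho_Q$, so $Q$ is a certificate. Since $(\rho_Q-\bar r)^+\le e_Q^+$, Lemma 3 applies with $v=\tau$.

The mean reward in $\mathcal M_Q$ is at most $r+3$ at informative pairs and at most $r+e_Q^+$ elsewhere. Under any policy and at any period, Lemma 2 gives
$$\sum_Qw(Q)\,\mathbb E^\pi e_Q^+(p_t,a_t)^2\le9Y .$$
So the current pair is informative with probability at most $9Y/\tau$, and the average of $e_Q^+$ is at most $3\sqrt Y$.

Expected total rewards lie in $[-H,H]$. Every $N$-query planner thus has average agnostic loss at least
$$g-3H\sqrt Y-\frac{27HY}\tau-2H\sqrt{N\tau/6}\ \ge\ (2-0.17-0.33-0.41)\,\epsilon>\epsilon .$$
Hence no decoy exists. Apply Lemma 1 with $J=\lceil60\beta\log|\mathcal Q|/\epsilon\rceil$ and $\zeta\le\epsilon/2$. ∎

## Appendix E. Detailed Proof for Theorem 4

Put $L=1/(1-\gamma)$ and
$$\alpha=\frac{17\epsilon}L,\qquad k=\Big\lceil\frac{8\sqrt N}\alpha\Big\rceil,\qquad n=\Big\lceil\frac{2k}\alpha\Big\rceil\ge L,\qquad\bar Y=\frac{\alpha^2}{100N},\qquad\eta=\frac{\alpha\bar Y}{60}.$$
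Run MBB on consecutive blocks of $n$ steps, with two changes. Moves recommend no policy, and the term $-\eta R(\pi)$ is removed from the cost. The score uses
$$\ell(Q)=\frac1n\sum_{t<n}G_Q(z_t,a_t),\qquad G_Q(z,a)=V_Q(z)-Q(z,a)\in[0,1].$$
In this appendix, let $g=\min_\pi\sum_Qw(Q)\mathbb E^\pi\ell(Q)$.

**Claim.** *Every pair $(w,\mathcal E)$ satisfies $g\le\alpha$ or $Y\ge\bar Y$.*

**The claim implies the theorem.** Given $(w,\mathcal E)$, use a rule attaining $Y$ with probability $\alpha$, and a policy attaining $g$ otherwise. By (1) and the claim, the expected cost is at most
$$\eta\big((1-\alpha)g+\alpha\big)+\frac{\eta^2}4-\frac{\alpha Y}{60}\le2\eta\alpha+\frac{\eta^2}4 .$$
The minimax argument of Lemma 1 gives the same bound for all environments at once. This includes the environment that the MDP induces from the first state of each block.

By (2), the average of $\mathbb E\Delta_t$ over $J$ blocks is at most $2\alpha+\eta/4+\log|\mathcal Q|/(\eta J)+\zeta$. This is at most $4\alpha$ when $\zeta\le\alpha/2$ and $J\ge\log|\mathcal Q|/(\eta\alpha)$. An incomplete last block adds at most $1/J\le\alpha$. Hence $\mathrm{Regret}(T)\le5\alpha LT=85\epsilon T$ once $T$ exceeds a constant multiple of $N^{3/2}\alpha^{-6}\log|\mathcal Q|$.

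**Proof of the claim.** Suppose that $g>\alpha$ and $Y<\bar Y$. We construct discounted MDPs that defeat the planner. Values will fade to zero over the last $k$ steps, through the factor $\chi_t=\min\{1,(n-t)/k\}$.

*The initial distribution.* For a path $p$ at time $t$, let
$$W(p)=\min_\pi\sum_Qw(Q)\,\mathbb E^\pi\Big[\sum_{s=t}^{n-1}\gamma^{s-t}\chi_sG_Q(p_s,a_s)\ \Big|\ p_t=p\Big].$$
Let $\pi^\circ$ attain this minimum at every path. Summing its Bellman equations gives
$$\mathbb E^{\pi^\circ}\Big[W(p_0)+\frac1L\sum_{t=1}^{n-1}W(p_t)\Big]=\sum_Qw(Q)\,\mathbb E^{\pi^\circ}\sum_{t<n}\chi_tG_Q(p_t,a_t)\ge ng-k\ge\frac{\alpha n}2 .$$
Let $\nu$ be the mixture of the laws of $p_0,\dots,p_{n-1}$ under $\pi^\circ$, with weights proportional to $1,1/L,\dots,1/L$. These numbers sum to at most $2n/L$, so $\mathbb E_\nu W\ge\alpha L/4$. By Lemma 2, $\mathbb E_\nu y\le\bar Y$.

*The MDPs.* Put $\psi=1+y/\bar Y$, and $c(p)=\chi_t/\psi(p)$ for a path at time $t$. As in Appendix B, use the features $c(p)z$, the initial probabilities $\nu(p)\psi(p)/2$, and the transition probabilities $P(p'|p,a)\psi(p')/\psi(p)$. Send the remaining mass to an absorbing null state, and identify the paths at time $n$ with that state.

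The mean reward at $(p,a)$ in $\mathcal M_Q$ is
$$\frac1{\psi(p)}\Big(\chi_tQ(p,a)-\gamma\chi_{t+1}\sum_{p'}P(p'|p,a)V_Q(p')\Big)\in[-1,1].$$
Then $c(p)Q(p,a)$ solves the discounted Bellman equation, so $\mathcal Q$ is coherent for $\mathcal M_Q$.

In $\mathcal M_0$, the mean reward is $\chi_t\bar r(p,a)/\psi(p)$. The two means differ by at most $|e_Q(p,a)|/\psi(p)+1/k$. Lemma 3 therefore applies with $v=\frac92\bar Y+2/k^2$, and $\sqrt{Nv/6}\le\alpha/8$.

*The loss.* The loss of a policy is its expected discounted sum of the gaps $c(p)G_Q(p,a)$. The factors $\psi$ cancel as before. So the loss in $\mathcal M_Q$ is half the expected discounted sum of $\chi G_Q$ in the original process on paths, started from $\nu$.

This loss lies in $[0,L/2]$. For any fixed policy, its $w$-average is at least $\frac12\mathbb E_\nu W\ge\alpha L/8$. Every $N$-query planner thus has average loss at least
$$\frac{\alpha L}8-\frac L2\cdot\frac\alpha8=\frac{17\epsilon}{16}>\epsilon,$$
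which contradicts the choice of $N$. ∎
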